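\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title[Worst-case price of a solvency standard]{The worst-case price of a high solvency standard for an insurance company with reinsurance and risky investment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much dividend value an insurance company can lose by raising its payout barrier until the probability of bankruptcy within time $T$, starting from the barrier, is at most $\varepsilon$. We use the diffusion model of Liang and Huang. Let $\delta>0$ be the discount rate minus the mean investment return, let $w=\sqrt{2\delta T}$, and let $z$ be the upper $\varepsilon$-quantile of $\max_{t\le1}|W_t|$ for a Brownian motion $W$. If $2w\le z\tanh(zw)$, as happens for all small $\varepsilon$, the company keeps at least the fraction $1/\cosh(zw)$ of its unconstrained value, whatever the other parameters are. This constant is best possible. The bound extends to a class of diffusions with nonnegative drift and nondecreasing volatility. For arbitrary volatility we also find the exact worst case, which is only of order $\varepsilon$. The proof compares sums of exponential variables by moving the critical values of a polynomial to those of a Chebyshev polynomial.
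\end{abstract}
\maketitle

\section{Introduction}

In this paper we ask how much an insurance company can lose by having to pass a solvency test. We work in the model of Liang and Huang \cite{LH}. The company buys proportional reinsurance, holds its reserve in a risky asset, and is bankrupt when the reserve reaches a minimum level. Without a constraint it pays out everything above a barrier $b_0$. Liang and Huang raise the barrier to the first level $b^*$ from which bankruptcy within time $T$ has probability at most $\varepsilon$. Their Theorem 3.1(iii) says that this lowers the return, and they regard the new policy as the best compromise between profit and security. The size of the loss is left implicit, as it depends on six parameters through a nonlinear ODE and a parabolic PDE. Yet no policy earns more than the unconstrained optimum, so this loss limits every possible improvement of their policy. {\sl Our motivation} is to find out how large it can be.

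The unconstrained problem is classical; see Shreve, Lehoczky and Gaver \cite{SLG} and H{\o}jgaard and Taksar \cite{HT}. The solvency test is due to Paulsen \cite{Pa}. He, Hou and Liang \cite{HHL} added reinsurance, and Bai, Hunting and Paulsen \cite{BHP} added transaction costs. Restrictions on the payout level were later studied by Lindensj\"o and Lindskog \cite{LL}, by Avanzi, Chen, Henriksen and Wong \cite{ACHW}, and by Avanzi, Wong and Zhu \cite{AWZ}. These papers find the best policy for given coefficients. We know of no earlier bound on the loss that is uniform in the coefficients.

Let $\delta>0$ be the discount rate minus the mean investment return, and define $z$ by $\PP[\max_{t\le 1}|W_t|\ge z]=\varepsilon$, where $W$ is a standard Brownian motion. We prove that
\begin{equation}\label{intro}
\inf\ \frac{\text{return with the barrier }b^*}{\text{unconstrained optimal return}}
=\frac1{\cosh\big(z\sqrt{2\delta T}\big)},
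\end{equation}
where the infimum is over all initial reserves and all parameters with the given $\delta$. The proof needs an explicit condition on $(\varepsilon,\delta T)$, stated in (\ref{C}). For fixed $\delta T$ it holds for all small $\varepsilon$, and for $\varepsilon=0.005$ it holds whenever $\delta T\le1.14$. Without the condition we determine the infimum up to an additive error $\varepsilon(1-e^{-\delta T})$.

The feature of \cite{LH} that matters is that investment makes the volatility increase with the reserve. The same bound holds for general diffusions with nonnegative drift and nondecreasing volatility, under the assumptions of Section 2. If the volatility is arbitrary, the exact infimum drops to order $\varepsilon$. For $\varepsilon=0.005$ and $\delta T=0.06$ the two values are about $62\%$ and $8\%$.

To prove (\ref{intro}) we must bound the Laplace transform of a passage time, sharply, in terms of one of its quantiles. Such a passage time is a sum of independent exponential variables (Kent \cite{Ke}) and has a log-concave density (R\"osler \cite{Ro}). Log-concavity alone gives only the bound of order $\varepsilon$. Finer comparisons of such sums usually assume a relation between the weights, such as majorization; see Yu \cite{Yu} and the references there. We use instead the critical values of the reciprocal Laplace transform, which monotone volatility confines to $[-1,1]$. That critical values parametrize real-rooted polynomials is classical; see Eremenko and Yuditskii \cite{EY}. The device of moving the weights along a path and reading the sign of a derivative from a mode appears in Roosta-Khorasani and Sz\'ekely \cite{RS} and in \cite{Yu}. The new step is that raising the critical values in modulus makes the sum larger in the star order. As a by-product, Brownian motion has the most skewed passage time from the barrier among driftless diffusions with nondecreasing volatility.

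Section 2 sets up the model. Section 3 states the main results and discusses their economic meaning. Section 4 proves the comparison theorem for passage times, and Section 5 gives numerical values. Section 6 lists the lemmas that connect the comparison theorem with the dividend problem. The remaining proofs are in the appendix.

\section{Mathematical model}

Let $W$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. Fix $\mu,\sigma,\sigma_p,m>0$ and $0<r<c$, and put $\delta=c-r$. A policy $\pi=(a,L)$ consists of a progressively measurable retention $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_{0-}=0$. As in \cite{LH}, the reserve satisfies
\begin{equation}\label{reserve}
dR_t=(a_t\mu+rR_t)\,dt+\sqrt{a_t^2\sigma^2+\sigma_p^2R_t^2}\;dW_t-dL_t,\qquad R_{0-}=x\ge m .
\end{equation}
A payment may not take the reserve below $m$, and the process stops at $\tau=\inf\{t\ge0:R_t\le m\}$. Let $\Pi_b$ be the set of policies with $\int 1_{\{R_t<b\}}dL_t=0$, and put
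\[
J(x,\pi)=\EE\int_{[0,\tau]}e^{-ct}dL_t,\quad
V(x,b)=\sup_{\pi\in\Pi_b}J(x,\pi),\quad V_0(x)=\sup_\pi J(x,\pi).
\]
We call this the {\sl insurance model} with spread $\delta$.

Fix a horizon $T>0$ and a risk level $\varepsilon\in(0,1)$. Let $\underline b$ be the infimum of the initial reserves from which some policy achieves $\PP[\tau\le T]\le\varepsilon$. A payment that leaves less than $\underline b$ makes it impossible to pass the test. Thus $V(x,\underline b)$ is the most that can be earned if payments must leave a reserve from which the test can still be passed.

We also need a wider class. Consider a reserve
\[
dR_t=\beta(R_t)\,dt+\varsigma(R_t)\,dW_t-dL_t
\]
on $[m,\infty)$, $m\in\mathbb R$, with discount rate $c>0$. Here $\beta\ge0$ and $\varsigma>0$ are locally Lipschitz and grow at most linearly. Let $h$ solve
\begin{equation}\label{lin}
\tfrac12\varsigma^2h''+\beta h'=ch,\qquad h(m)=0,\quad h'(m)=1 .
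\end{equation}
Then $h'>0$, because $h''$ would be positive at a first zero of $h'$. We speak of a {\sl diffusion model with spread at most $\delta$} if there is $b_0\ge m$ such that
\begin{itemize}
\item[(A1)] $h''\le0$ on $[m,b_0]$, $h''(b_0)=0$, and $h''>0$ on $(b_0,\infty)$;
\item[(A2)] $c-\beta'\le\delta$ almost everywhere on $(b_0,\infty)$.
\end{itemize}
The model is {\sl monotone} if $\varsigma$ is nondecreasing on $[b_0,\infty)$.

By It\^o's formula, paying out everything above $b$ has the return
\begin{equation}\label{Fb}
F_b(x)=\frac{h(x\wedge b)}{h'(b)}+(x-b)^+ .
\end{equation}
Let $\tau_b$ be the time of bankruptcy under this policy when the initial reserve is $b$, and put
\[
\psi(b)=\PP[\tau_b\le T],\qquad b^*=\min\{b\ge b_0:\psi(b)\le\varepsilon\}.
\]
The minimum exists by Lemma \ref{Lpsi} below. The {\sl price of solvency} is
\begin{equation}\label{K}
K=\frac{h'(b^*)}{h'(b_0)}=\sup_{x>m}\frac{F_{b_0}(x)}{F_{b^*}(x)} .
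\end{equation}
The two expressions agree because $F_{b_0}'(x)/F_{b^*}'(x)=K\,h'(x\wedge b_0)/h'(x\wedge b^*)\le K$, with equality on $[m,b_0]$.

\section{Main result}

We first record the solution of the HJB equation, which places the insurance model in the wider class. We then state the two main theorems and explain them.

\begin{Lemma}\label{LHJB}
In the insurance model the equation
\begin{equation}\label{HJB}
\max_{a\in[0,1]}\big\{\tfrac12(a^2\sigma^2+\sigma_p^2x^2)h''+(a\mu+rx)h'-ch\big\}=0
\end{equation}
has a unique solution $h\in C^2[m,\infty)$ with $h(m)=0$ and $h'(m)=1$.

(i) There is a locally Lipschitz maximizer $a^*(x)$. The coefficients $\beta=a^*\mu+rx$ and $\varsigma^2=a^{*2}\sigma^2+\sigma_p^2x^2$ define a monotone diffusion model with spread at most $\delta$. Moreover $b_0>m$, and $a^*=1$ on $[b_0,\infty)$.

(ii) We have $V_0=F_{b_0}$. For $b\ge b_0$ we have $V(x,b)=F_b(x)$, and this is attained by the retention $a^*(R_t)$ with the barrier $b$.
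\end{Lemma}

This is standard (compare \cite{SLG,HT} and Lemmas 3.1 and 6.6 of \cite{LH}), and the appendix gives a short proof. The optimal return function of \cite{LH} is $V(x,b^*)$.

Let $S=\inf\{t:|W_t|=1\}$, so that $\EE e^{-sS}=1/\cosh\sqrt{2s}$. Let $\Phi$ be the standard normal distribution function. Define positive numbers $z,z',w,\ell$ by
\[
\PP[z^2S\le1]=\varepsilon,\quad z'=\Phi^{-1}(1-\varepsilon/2),\quad w=\sqrt{2\delta T},\quad \ell=-\log(1-\varepsilon).
\]
By Brownian scaling, $z$ is the number in (\ref{intro}). Put
\[
A(\xi)=\tfrac12\,\xi\tanh\xi,\qquad \omega(y)=\max\big\{y/2,\ y-\sqrt{3y}\big\}.
\]
Both functions are continuous and increasing on $[0,\infty)$. Our condition is
\begin{equation}\label{C}
\delta T\le\omega\big(A(zw)\big).
\end{equation}
It holds in particular if $\delta T\le A(zw)/2$, that is, if $2w\le z\tanh(zw)$.

\begin{Theorem}\label{T1}
Let $\varepsilon\in(0,1)$ and $T,\delta>0$.

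(i) If (\ref{C}) holds, then $K\le\cosh(zw)$ in every monotone diffusion model with spread at most $\delta$. In particular, in every insurance model with spread $\delta$,
\begin{equation}\label{main}
V(x,b^*)\ \ge\ \frac{V_0(x)}{\cosh(zw)}\qquad\text{for all }x\ge m .
\end{equation}

(ii) Whether or not (\ref{C}) holds, every monotone diffusion model with spread at most $\delta$ satisfies
\[
\frac1K\ \ge\ \EE\, e^{-\delta T\max\{1,\,z^2S\}}\ \ge\ \frac1{\cosh(zw)}-\varepsilon(1-e^{-\delta T}).
\]

(iii) Consider the insurance models with $m=n$, $\mu=\sigma=\sigma_p=1/n$, $r=1/n^2$ and $c=r+\delta$. Then
\[
\lim_{n\to\infty}\frac{V(b_0,b^*)}{V_0(b_0)}=\frac1{\cosh(zw)},\qquad
\limsup_{n\to\infty}\frac{V(b_0,\underline b)}{V_0(b_0)}\le\frac1{\cosh(z'w)} .
\]
Hence the constant in (\ref{main}) cannot be improved.
\end{Theorem}

The second theorem shows that neither monotonicity nor a condition like (\ref{C}) can be dropped from the first assertion of Theorem \ref{T1}(i).

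\begin{Theorem}\label{T2}
Let $\varepsilon\in(0,1)$ and $T,\delta>0$.

(i) Over all diffusion models with spread at most $\delta$,
\[
\sup K=\max_{0\le t\le T}e^{\delta t}\Big(1+\frac{\delta(T-t)}{\ell}\Big).
\]
This equals $1+\delta T/\ell$ if $\delta T+\ell\le1$.

(ii) Over the monotone diffusion models with spread at most $\delta$,
\[
\sup K\ge\max_{0\le t\le T}e^{\delta t}\cosh\big(z\sqrt{2\delta(T-t)}\big).
\]
The right side exceeds $\cosh(zw)$ if $\delta T>A(zw)$.
\end{Theorem}

\noindent{\bf Economic and financial meaning of the theorems.}

\smallskip
{\sl (1) Under (\ref{C}), no policy in the insurance model earns more than $\cosh(zw)$ times the return with the barrier $b^*$, even if it ignores solvency. A regulator who knows only the spread can therefore bound the cost of a proposed standard. The bound is approached by barely profitable companies whose volatility is almost constant.

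\smallskip
(2) If payments must leave a reserve from which the test can be passed, no scheme of reinsurance and dividends can guarantee all companies more than the fraction $1/\cosh(z'w)$. The reflection principle gives $z'\le z\le\Phi^{-1}(1-\varepsilon/4)$, so $z-z'\to0$ as $\varepsilon\to0$. For fixed $\delta T$, the guarantee of the raised barrier is thus optimal among such schemes up to a factor tending to $1$.

\smallskip
(3) For fixed $\delta T$ and $\varepsilon\to0$, the worst price in the insurance model is $\exp\{(2+o(1))\sqrt{\delta T\log(1/\varepsilon)}\}$. This grows more slowly than any power of $1/\varepsilon$. If the volatility may fall as the reserve grows, the worst price is of order $1/\varepsilon$.}

\begin{Remark}
For large $z$, the upper end of the range (\ref{C}) is $w=z-\sqrt6+o(1)$. By Theorem \ref{T2}(ii), the bound $K\le\cosh(zw)$ fails in the monotone class when $w\ge z$. We do not determine the exact supremum outside (\ref{C}), either for monotone models or for the insurance model.
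\end{Remark}

\begin{Remark}
In \cite{LH} the retention is written as $\min\{\lambda x,1\}$. If $\lambda m<1$, this is not the maximizer in (\ref{HJB}): it would make $h$ a constant multiple of $xh'$ near $m$, which is incompatible with $h(m)=0<h'(m)$. We therefore use the maximizer. Our upper bounds on $h'(b^*)/h'(b_0)$ remain valid if $\psi$ is computed with any other Lipschitz retention equal to $1$ above $b_0$, since the proofs follow the reserve only until it reaches $b_0$. The quotient $h'(b^*)/h'(b_0)$ printed in Theorem 3.1(iii) of \cite{LH} should be inverted, as in their Lemma 6.7.
\end{Remark}

\section{Analysis on the time of bankruptcy}

Let $e_1,e_2,\dots$ be independent standard exponential variables. Let $0<\lambda_1\le\lambda_2\le\cdots$ be an infinite sequence with $\sum1/\lambda_i<\infty$, and put
\begin{equation}\label{sum}
H=\sum_{i\ge1}\frac{e_i}{\lambda_i},\qquad \Delta(s)=\prod_{i\ge1}\Big(1+\frac s{\lambda_i}\Big).
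\end{equation}
Then $\Delta$ is entire and $\EE e^{-sH}=1/\Delta(s)$ for $s\ge0$. The distribution function of $H$ is continuous and strictly increasing on $[0,\infty)$, and we write $q_H$ for its inverse. The variable $S$ has a law of this form, with $\Delta(-x)=\cos\sqrt{2x}$. The result of this section is that $S$ is extremal.

\begin{Theorem}\label{T3}
Suppose that $|\Delta(-x)|\le1$ for all $x\ge0$.

(i) The ratio $q_S(u)/q_H(u)$ is nondecreasing on $(0,1)$. That is, $H$ is smaller than $S$ in the star order.

(ii) Let $\delta>0$. Define $\xi>0$ by $\Delta(\delta)=\cosh\xi$, and put $d=\xi/\sqrt{2\delta}$. Then
\[
\PP[H\le t]\le\PP[d^2S\le t]\qquad\text{whenever }\ \delta t\le\omega(A(\xi)).
\]
\end{Theorem}

\begin{proof}
Fix $\delta>0$. Steps 1 to 4 treat finite sums, and Step 5 passes to the limit.

\smallskip\noindent
{\sl Step 1. Critical values as coordinates.} This step is a smooth form of a classical fact \cite[Theorem 1]{EY}. Fix $N\ge2$ and $\zeta>0$. Let $\Omega$ be the set of polynomials
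\[
P(s)=\prod_{i=1}^N\Big(1+\frac s{\nu_i}\Big),\qquad 0<\nu_1<\dots<\nu_N,\qquad P(\delta)=\cosh\zeta .
\]
Each ray of the cone $\{0<\nu_1<\dots<\nu_N\}$ meets $\Omega$ once and transversally. So $\Omega$ is a connected manifold, diffeomorphic to $\{1=\nu_1<\dots<\nu_N\}$. The zeros of $P'$ are $-\gamma_1,\dots,-\gamma_{N-1}$, where $\nu_n<\gamma_n<\nu_{n+1}$. Put
\[
\chi_n(P)=\log|P(-\gamma_n)|=\log\max_{\nu_n\le x\le\nu_{n+1}}|P(-x)| .
\]
We claim that $\chi:\Omega\to\mathbb R^{N-1}$ is a diffeomorphism.

A tangent vector is a polynomial $\dot P$ of degree at most $N$ with $\dot P(0)=\dot P(\delta)=0$. Since $P'(-\gamma_n)=0$, its image has the coordinates
\begin{equation}\label{dchi}
\dot\chi_n=\dot P(-\gamma_n)/P(-\gamma_n).
\end{equation}
If they all vanish, then $\dot P$ has $N+1$ zeros, so $\dot P=0$. Thus $\chi$ is a local diffeomorphism.

To see that $\chi$ is proper, take a sequence on which it is bounded. Scaling the $\nu_i$ does not change $\chi$, so normalize $\nu_1=1$. Pass to a subsequence on which each $\nu_i$ converges in $[1,\infty]$. Suppose that $\nu_n$ has a finite limit and $\nu_{n+1}\to\infty$. At $x=\nu_{n+1}/2$ the first $n$ factors of $|P(-x)|$ tend to infinity and the others are at least $1/2$. Then $\chi_n\to\infty$, which is impossible. So all the limits are finite. They are distinct, since otherwise some $\chi_n\to-\infty$. Hence $\chi$ is proper. A proper local diffeomorphism from a connected manifold to $\mathbb R^{N-1}$ is a covering, and therefore a diffeomorphism.

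Let $C_N$ be the Chebyshev polynomial, $C_N(\cosh y)=\cosh Ny$. Its zeros are simple and lie in $(-1,1)$, and its critical values are $\pm1$. So the point of $\Omega$ with $\chi=0$ is
\begin{equation}\label{cheb}
P_1(s)=C_N(1+\kappa s),\qquad \kappa\delta=\cosh(\zeta/N)-1 .
\end{equation}

\smallskip\noindent
{\sl Step 2. The deformation.} Let $P_0\in\Omega$ satisfy $\chi_n(P_0)\le0$ for all $n$. Define $P_\theta\in\Omega$ by $\chi(P_\theta)=(1-\theta)\chi(P_0)$ for $0\le\theta\le1$. A dot now denotes $\partial_\theta$, and we often omit the index $\theta$. We have $\dot\chi_n\ge0$.

The polynomials $s(s-\delta)P'(s)/(s+\gamma_n)$ form a basis of the tangent space, since the $n$th one is nonzero at $-\gamma_n$ and vanishes at the other critical points. Hence
\begin{equation}\label{flow}
\dot P(s)=-s(s-\delta)P'(s)\sum_{n=1}^{N-1}\frac{\alpha_n}{s+\gamma_n}
\end{equation}
for some real $\alpha_n=\alpha_n(\theta)$. At $-\gamma_n$ we have $P''/P=(P'/P)'=-\sum_i(\nu_i-\gamma_n)^{-2}$. So (\ref{dchi}) gives
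\[
\dot\chi_n=\alpha_n\gamma_n(\gamma_n+\delta)\sum_i(\nu_i-\gamma_n)^{-2},
\]
and therefore $\alpha_n\ge0$.

Let $G_\theta$, $f_\theta$ and $q_\theta$ be the distribution function, density and quantile function of $\sum_{i\le N}e_i/\nu_i(\theta)$. The function $G_\theta$ is a finite sum of exponentials whose rates and coefficients are smooth in $\theta$. Put
\[
g(t)=tf(t),\qquad Q_n(t)=\int_0^te^{-\gamma_nv}g(t-v)\,dv .
\]
The Laplace transforms of $G$ and $g$ are $1/(sP)$ and $P'/P^2$. By (\ref{flow}), the transform of $\dot G$ is
\[
-\frac{\dot P}{sP^2}=\frac{P'}{P^2}\sum_n\alpha_n\,\frac{s-\delta}{s+\gamma_n}.
\]
Since $g(0)=0$, inversion gives the two forms
\begin{align}
\dot G(t)&=\sum_n\alpha_n\big\{g(t)-(\gamma_n+\delta)Q_n(t)\big\}\label{G1}\\
&=\sum_n\alpha_n\int_0^te^{-\gamma_n(t-v)}\big\{g'(v)-\delta g(v)\big\}\,dv .\label{G2}
\end{align}
The density $f$ is positive on $(0,\infty)$ and log-concave, being a convolution of exponential densities. Hence $g$ is log-concave too.

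\smallskip\noindent
{\sl Step 3. Quantiles.} Differentiating $G_\theta(q_\theta(u))=u$ and using (\ref{G1}), we get
\[
\partial_\theta\log q_\theta(u)=\sum_n\alpha_n\Big\{(\gamma_n+\delta)\frac{Q_n(t)}{g(t)}-1\Big\},\qquad t=q_\theta(u).
\]
By log-concavity, $1_{\{v<t\}}g(t-v)/g(t)$ is nondecreasing in $t$ for each $v>0$. So $Q_n/g$ is nondecreasing, and the right side is nondecreasing in $u$. Integration over $\theta$ shows that
\begin{equation}\label{star}
q_1(u)/q_0(u)\ \text{ is nondecreasing in }u .
\end{equation}

\smallskip\noindent
{\sl Step 4. The lower tail.} Let $M=M_\theta$ be the point where the strictly log-concave function $e^{-\delta t}g(t)$ is largest. Then $g'\ge\delta g$ on $(0,M]$, so (\ref{G2}) gives
\begin{equation}\label{sign}
\dot G(t)\ge0\qquad\text{for }t\le M_\theta .
\end{equation}
We need a lower bound on $M_\theta$ that is uniform in $\theta$. Put
\[
A_\theta=\delta\,\frac{P'(\delta)}{P(\delta)}=\sum_i\frac\delta{\nu_i+\delta}.
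\]
The function $p(t)=P(\delta)e^{-\delta t}f(t)$ is the log-concave density of $\sum e_i/(\nu_i+\delta)$. Its mean is $A_\theta/\delta$, and its variance is at most $A_\theta/\delta^2$. Since $M$ maximizes $tp(t)$, we have $p'(M)/p(M)=-1/M$. Thus $p\le-Mp'$ on $[M,\infty)$, and
\[
\frac{A_\theta}\delta-M\le\int_M^\infty(t-M)p\,dt\le-M\int_M^\infty(t-M)p'\,dt=M\int_M^\infty p\,dt\le M .
\]
This gives $\delta M\ge A_\theta/2$. Also $M$ lies to the right of the mode of $p$. The mean and the mode of a unimodal law differ by at most $\sqrt3$ standard deviations (Johnson and Rogers \cite{JR}). Hence $\delta M\ge A_\theta-\sqrt{3A_\theta}$, and altogether $\delta M_\theta\ge\omega(A_\theta)$.

Differentiating (\ref{flow}) in $s$ at $s=\delta$ gives
\[
\dot P'(\delta)=-\delta P'(\delta)\sum_n\frac{\alpha_n}{\delta+\gamma_n}\le0 .
\]
As $P_\theta(\delta)$ is constant, $A_\theta\ge A_1$. By (\ref{cheb}), $A_1=N\tanh(\zeta/(2N))\tanh\zeta$. Integrating (\ref{sign}) over $\theta$, we obtain
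\begin{equation}\label{tail}
G_0(t)\le G_1(t)\qquad\text{if }\ \delta t\le\omega\Big(N\tanh\frac\zeta{2N}\,\tanh\zeta\Big).
\end{equation}

\smallskip\noindent
{\sl Step 5. Approximation.} Let $\Delta_k$ be the product of the first $k$ factors of $\Delta$, and let $\eta>0$. For $x\ge0$ we have $|\Delta_k(-x)|\le\Delta(x)$, and $\log\Delta(x)=o(x)$ as $x\to\infty$. So there is $X>\lambda_1$ such that $|\Delta_k(-x)|<e^{\eta x}$ for all $k$ and all $x\ge X$. For large $k$ the same inequality holds on $[\lambda_1,X]$, by uniform convergence and the hypothesis $|\Delta(-x)|\le1$.

Take such a $k$ and an integer $j>\eta\lambda_k$. Since $0\le(1-\eta x/j)^j\le e^{-\eta x}$ on $[0,j/\eta]$, the polynomial
\[
\Delta_k(s)\,(1+\eta s/j)^j
\]
has modulus less than $1$ on $[-j/\eta,-\lambda_1]$. This interval contains all its zeros. A small perturbation of the zeros makes them simple and leaves all critical values in $(-1,1)$.

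Let $\eta\to0$ and $k\to\infty$, with small enough perturbations. We obtain polynomials $P_0$ of degrees $N\to\infty$ that converge to $\Delta$ locally uniformly. Steps 1 to 4 apply to each of them, with $\zeta$ defined by $\cosh\zeta=P_0(\delta)$. Then $\zeta\to\xi$, and (\ref{cheb}) gives $N^2\kappa\to d^2$ and $P_1(s)\to\cosh(d\sqrt{2s})$ for $s\ge0$. Thus $G_0$ and $G_1$ converge to the distribution functions of $H$ and $d^2S$, and the quantiles converge as well. Now (i) follows from (\ref{star}). Since $N\tanh(\zeta/(2N))\tanh\zeta\to A(\xi)$, (\ref{tail}) gives (ii) for $\delta t<\omega(A(\xi))$. The endpoint follows by continuity.
\end{proof}

{\sl Theorem \ref{T3} has the following interpretation. A test is expensive when early bankruptcy is just likely enough to fail it, although the typical lifetime is very long. Part (i) limits how far apart these two time scales can be. Under its hypothesis, the ratio of any upper quantile to the $\varepsilon$-quantile is largest for Brownian motion.}

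\section{Numerical examples}

The constants require no differential equation to be solved. The number $z$ is determined by
\[
4\sum_{k\ge0}(-1)^k\big\{1-\Phi((2k+1)z)\big\}=\varepsilon .
\]

\begin{Example}
For $\varepsilon=0.05$, $0.01$ and $0.005$, the inequality $2w\le z\tanh(zw)$ holds for $\delta T\le0.61$, $\delta T\le0.98$ and $\delta T\le1.14$, respectively. With a spread of $6\%$, condition (\ref{C}) therefore covers horizons up to ten years in all three cases.
\end{Example}

\begin{Example}
Let $\delta=0.06$ and $T=1$. The table gives rounded fractions of the unconstrained value.
\[
\begin{array}{c|c|c|c|c}
\varepsilon & z & 1/\cosh(zw) & 1/\cosh(z'w) & \ell/(\ell+\delta T)\\ \hline
0.05 & 2.241 & 0.759 & 0.807 & 0.461\\
0.01 & 2.807 & 0.662 & 0.702 & 0.143\\
0.005& 3.023 & 0.625 & 0.662 & 0.077
\end{array}
\]
The third column is the exact guarantee of the raised barrier in the insurance model. The fourth is an upper bound on what policies in $\Pi_{\underline b}$ can guarantee. The last is the exact guarantee of the raised barrier when the volatility is arbitrary.
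\end{Example}

\section{Properties of the bankruptcy probability and of $h'$}

This section collects the facts that reduce the main theorems to statements about the sums (\ref{sum}). They are proved in the appendix. Throughout, we fix a diffusion model with spread at most $\delta$. The first lemma is known \cite{Ke}.

\begin{Lemma}\label{LKent}
Let $m\le l<b$. Consider a diffusion on $[l,b]$ with volatility $\varsigma$ and Lipschitz drift $\tilde\beta$, started and reflected at $b$. Its hitting time of $l$ has a law of the form (\ref{sum}) with $\Delta(s)=\phi_s(l)$, where
\begin{equation}\label{phi}
\tfrac12\varsigma^2\phi_s''+\tilde\beta\phi_s'=s\phi_s,\qquad\phi_s(b)=1,\quad\phi_s'(b)=0 .
\end{equation}
\end{Lemma}

For $b>b_0$, let $H_b$ be this hitting time with $l=b_0$ and $\tilde\beta=0$. Let $\Delta^b$ be the corresponding entire function. Define $k_s$ by
\begin{equation}\label{k}
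\tfrac12\varsigma^2k_s''=sk_s,\qquad k_s(b_0)=0,\quad k_s'(b_0)=1 .
\end{equation}

\begin{Lemma}\label{Lred}
Let $b>b_0$. Then

(i) $\Delta^b(s)=k_s'(b)$ for all $s$;

(ii) $\psi(b)\le\PP[H_b\le T]$;

(iii) $h'(b)/h'(b_0)\le\Delta^b(\delta)$;

(iv) if the model is monotone, then $|\Delta^b(-x)|\le1$ for all $x\ge0$.
\end{Lemma}

\begin{Lemma}\label{Lpsi}
The function $\psi$ is continuous and nonincreasing, and $\psi(b)\to0$ as $b\to\infty$. Hence $b^*$ exists, and $\psi(b^*)=\varepsilon$ if $b^*>b_0$.
\end{Lemma}

The last lemma supplies examples. Call a model {\sl driftless} if $m=0$, $\beta=0$ and $c=\delta$. Then (A1) and (A2) hold with $b_0=0$, and we have $h=k_\delta$ and $\tau_b=H_b$.

\begin{Lemma}\label{Lex}
Let $t,d,\vartheta>0$. The law of $t+d^2S$ is a weak limit of laws of passage times $H_b$ in monotone driftless models. The law of $t+\vartheta e_1$ is such a limit in driftless models. In both cases $b$ may vary with the model.
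\end{Lemma}

\section{Appendix}

We prove the main theorems first and then the lemmas.

\medskip\noindent
{\bf Proof of Theorem \ref{T1}.} If $b^*=b_0$, then $K=1$ and the bounds on $K$ are trivial. Otherwise put $H=H_{b^*}$ and $\Delta=\Delta^{b^*}$. Lemmas \ref{Lred} and \ref{Lpsi} give
\begin{equation}\label{red}
\PP[H\le T]\ge\varepsilon,\qquad K\le\Delta(\delta)=1/\EE e^{-\delta H}.
\end{equation}
In a monotone model Theorem \ref{T3} applies to $H$, by Lemma \ref{Lred}(iv).

(i) Write $\Delta(\delta)=\cosh\xi$ and $d=\xi/\sqrt{2\delta}$. Suppose that $\xi>zw$, that is, $d^2>z^2T$. By (\ref{C}) we have $\delta T\le\omega(A(\xi))$. Theorem \ref{T3}(ii) then gives
\[
\varepsilon\le\PP[H\le T]\le\PP[d^2S\le T]<\PP[z^2S\le1]=\varepsilon ,
\]
a contradiction. So $K\le\cosh\xi\le\cosh(zw)$. Inequality (\ref{main}) follows from (\ref{K}) and Lemma \ref{LHJB}.

(ii) We have $q_H(\varepsilon)\le T$ and $q_S(\varepsilon)=z^{-2}$. For $u\le\varepsilon$ this gives $q_H(u)\le T$. For $u\ge\varepsilon$, Theorem \ref{T3}(i) gives $q_H(u)\le Tz^2q_S(u)$. So $H$ is stochastically smaller than $T\max\{1,z^2S\}$, and the first inequality follows from (\ref{red}). The variables $e^{-\delta Tz^2S}$ and $e^{-\delta T\max\{1,z^2S\}}$ differ only on an event of probability $\varepsilon$, and by at most $1-e^{-\delta T}$. The former has mean $1/\cosh(zw)$. This proves the second inequality.

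(iii) Use the variable $y=x-m$. In the $n$th model the drift and the squared volatility are
\begin{equation}\label{coef}
\frac an+\frac{n+y}{n^2}\qquad\text{and}\qquad\frac{a^2}{n^2}+\Big(1+\frac yn\Big)^2 .
\end{equation}
They tend to $0$ and $1$, uniformly for $a\in[0,1]$ and bounded $y$. Continuous dependence for the ODE (\ref{ode}) below gives
\[
h(m+y)\to\frac{\sinh(y\sqrt{2\delta})}{\sqrt{2\delta}}
\]
locally uniformly, together with the first two derivatives. The second derivative of the limit is positive for $y>0$. So $b_0-m\to0$ and $h'(b_0)\to1$.

Fix $y>0$ and apply Lemma \ref{LKent} with $l=m$, $b=m+y$ and $\tilde\beta=\beta$. By (\ref{coef}), $\phi_s(m)\to\cosh(y\sqrt{2s})$. Hence $\psi(m+y)\to\PP[y^2S\le T]$. This limit exceeds $\varepsilon$ for $y<z\sqrt T$ and is less than $\varepsilon$ for $y>z\sqrt T$. As $\psi$ is nonincreasing, $b^*-m\to z\sqrt T$. Therefore
\[
\frac{V(b_0,b^*)}{V_0(b_0)}=\frac{h'(b_0)}{h'(b^*)}\to\frac1{\cosh(zw)} .
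\]

Now fix $0<y<z'\sqrt T$. By the reflection principle we can choose $\eta>0$ and $B>y+\eta$ such that the event
\[
\mathcal E=\Big\{\min_{t\le T}W_t\le-y-\eta,\ \ \max_{t\le T}W_t<B-y-\eta\Big\}
\]
has probability greater than $\varepsilon$. Take any policy with initial reserve at most $m+y$, and let $\rho$ be the exit time of $R-m$ from $(0,B)$. Dividends only lower the reserve, so
\[
R_t-m\le y+W_t+Z\qquad\text{for }t\le\rho\wedge T .
\]
Here $Z$ is the supremum, over these $t$, of the modulus of
\[
\int_0^t(a_v\mu+rR_v)\,dv+\int_0^t\Big(\sqrt{a_v^2\sigma^2+\sigma_p^2R_v^2}-1\Big)\,dW_v .
\]
By (\ref{coef}) and Doob's inequality, $\EE Z^2\to0$ uniformly in the policy and the initial reserve. On $\mathcal E\cap\{Z<\eta\}$ the process $R-m$ must leave $(0,B)$ by time $T$, and it cannot do so at $B$. So for large $n$ every such policy has $\PP[\tau\le T]>\varepsilon$. This means that $\underline b\ge m+y$. Hence, for large $n$,
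\[
\frac{V(b_0,\underline b)}{V_0(b_0)}\le\frac{h'(b_0)}{h'(m+y)}\to\frac1{\cosh(y\sqrt{2\delta})}.
\]
Let $y\uparrow z'\sqrt T$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Theorem \ref{T2}.} For the upper bound in (i) we may assume $b^*>b_0$, so that (\ref{red}) holds. We use the familiar tangent argument for laws with increasing failure rate \cite{BP}. Put $\tilde H=TH/q_H(\varepsilon)\ge H$ and $\Lambda(v)=-\log\PP[\tilde H>v]$. Finite sums of independent exponential variables have log-concave survival functions, and so do their limits. Thus $\Lambda$ is finite and convex, with $\Lambda(0)=0$ and $\Lambda(T)=\ell$. A supporting line at $T$ vanishes at some $t\in[0,T)$, so
\[
\Lambda(v)\ge\ell\,(v-t)^+/(T-t)\qquad\text{for all }v\ge0 .
\]
Hence $H$ is stochastically smaller than $t+(T-t)e_1/\ell$. By (\ref{red}),
\[
K\le e^{\delta t}\big(1+\delta(T-t)/\ell\big).
\]
If $\delta T+\ell\le1$, the right side is nonincreasing in $t\in[0,T]$.

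For the lower bounds, suppose that passage times $H_b$ in driftless models converge in law to a variable $Y$ with a continuous law and $\PP[Y\le T]>\varepsilon$. Eventually $\psi(b)>\varepsilon$, so $b^*>b$ and
\[
K\ge h'(b)=1/\EE e^{-\delta H_b}\to1/\EE e^{-\delta Y}.
\]
Let $0<t<T$. By Lemma \ref{Lex} we may take $Y=t+\vartheta e_1$ with $\vartheta<(T-t)/\ell$. This gives $\sup K\ge e^{\delta t}(1+\delta\vartheta)$. Letting $\vartheta\uparrow(T-t)/\ell$ and maximizing over $t$ completes (i).

In monotone models we may take $Y=t+d^2S$ with $d<z\sqrt{T-t}$. This gives $\sup K\ge e^{\delta t}\cosh(d\sqrt{2\delta})$, and the bound in (ii) follows in the same way. At $t=0$ the function maximized in (ii) equals $\cosh(zw)$ and has logarithmic derivative $(\delta T-A(zw))/T$. This proves the last assertion. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{LHJB}.} (i) Since $\sigma_px>0$, equation (\ref{HJB}) is equivalent to
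\begin{equation}\label{ode}
h''=\min_{a\in[0,1]}\frac{2\{ch-(a\mu+rx)h'\}}{a^2\sigma^2+\sigma_p^2x^2}.
\end{equation}
The right side is locally Lipschitz in $(x,h,h')$, and globally Lipschitz in $(h,h')$ for bounded $x$. So there is a unique global solution, and $h''$ is locally Lipschitz. At a first zero of $h'$ we would have $h''>0$, so $h'>0$.

By (\ref{ode}), $h''$ has the sign of $D=ch-(\mu+rx)h'$. We have $D(m)<0$, and
\[
D'=\delta h'-(\mu+rx)h''>0\qquad\text{wherever }D\le0 .
\]
So $D$ has at most one zero, and is positive after it. If there were no zero, $h$ would be concave. But $h'/h>c/(\mu+rx)$ would make $h$ grow at least like $x^{c/r}$, and $c>r$. Hence there is a zero $b_0>m$, and (A1) holds.

A maximizer in (\ref{HJB}) is $a^*=\mu h'/\max\{\mu h',-\sigma^2h''\}$. It is locally Lipschitz and equals $1$ on $[b_0,\infty)$. There $c-\beta'=\delta$, and $\varsigma^2=\sigma^2+\sigma_p^2x^2$ is increasing.

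(ii) Let $b\ge b_0$. The function $F_b$ is nonnegative, has a Lipschitz derivative, and is $C^2$ away from $b$. Denote by $\mathcal L_a$ the operator in braces in (\ref{HJB}). Then $\mathcal L_aF_b\le0$ on $[m,b)$. For $x>b$,
\[
\mathcal L_aF_b(x)\le\mu+rb-cF_b(b)=-D(b)/h'(b)\le0 .
\]
The volatility is bounded away from zero, so the reserve spends no time at $b$ and It\^o's formula applies to $e^{-ct}F_b(R_t)$. Under a policy in $\Pi_b$, each payment lowers $F_b(R)$ by the amount paid. Localization and monotone convergence give $J(x,\pi)\le F_b(x)$. For $b=b_0$ we have $F_{b_0}'\ge1$ everywhere, so the same inequality holds for every policy.

With the retention $a^*$ and the barrier $b$, the reserve solves a reflected equation with Lipschitz coefficients. It stays in $[m,b]$, where $\mathcal L_{a^*}F_b=0$, and $F_b(m)=0$. Hence equality holds for this policy. \hfill$\Box$

\medskip\noindent
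{\bf Proof of Lemma \ref{LKent}.} Let $X$ be the reflected diffusion. For $s>0$, $e^{-st}\phi_s(X_t)$ is a bounded martingale up to the hitting time of $l$. So that time has Laplace transform $1/\phi_s(l)$. Picard iteration in (\ref{phi}) shows that $s\mapsto\phi_s(l)$ is entire of order at most $1/2$, and $\phi_0(l)=1$. It vanishes exactly when $-s$ is an eigenvalue of $-\frac12\varsigma^2\partial_x^2-\tilde\beta\partial_x$ with a Dirichlet condition at $l$ and a Neumann condition at $b$. This regular Sturm--Liouville problem has infinitely many eigenvalues, all positive. Hadamard's factorization theorem gives the product in (\ref{sum}). \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{Lred}.} (i) When $\tilde\beta=0$, the Wronskian $k_s'\phi_s-k_s\phi_s'$ is constant. It equals $\phi_s(b_0)$ at $b_0$ and $k_s'(b)$ at $b$.

(ii) We use the following comparison. Let $X^1$ and $X^2$ have volatility $\varsigma$, be driven by the same $W$, and have Lipschitz drifts $\beta_1\le\beta_2$. Let them be started and reflected at $b_1\le b_2$, respectively. In It\^o's formula for $((X^1-X^2)^+)^2$ the reflection terms are nonpositive, because $X^1\le X^2$ whenever $X^2=b_2$. Gronwall's inequality gives $X^1\le X^2$ until one of the processes reaches $m$. Taking $\beta_1=0$, $\beta_2=\beta$ and $b_1=b_2=b$, we obtain $H_b\le\tau_b$.

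(iii) The function $\frac12\varsigma^2h''=ch-\beta h'$ is locally Lipschitz and vanishes at $b_0$. By (A1), (A2) and $\beta\ge0$, its derivative $(c-\beta')h'-\beta h''$ is at most $\delta h'$ almost everywhere on $(b_0,\infty)$. So $u=h'/h'(b_0)$ satisfies
\[
u(x)\le1+\int_{b_0}^x\frac{2\delta}{\varsigma^2(y)}\int_{b_0}^yu(v)\,dv\,dy .
\]
The function $k_\delta'$ satisfies the same relation with equality. Iterating this Volterra inequality gives $u\le k_\delta'$. Now apply (i).

(iv) This is the classical Sonin--P\'olya argument. Let $k=k_{-x}$ with $x\ge0$. By (\ref{k}),
\[
\big(k'^2+2xk^2/\varsigma^2\big)'=2xk^2\,(\varsigma^{-2})'\le0
\]
almost everywhere on $(b_0,b)$. The function in parentheses is Lipschitz and equals $1$ at $b_0$. So $|k'(b)|\le1$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{Lpsi}.} The comparison above, with $\beta_1=\beta_2=\beta$, shows that $\psi$ is nonincreasing. The solution of (\ref{phi}) depends continuously on $b$. So the law of $\tau_b$ is weakly continuous in $b$. It has no atom at $T$, and hence $\psi$ is continuous.

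Finally $k_1(x)\ge x-b_0$, and $\varsigma$ grows at most linearly. Therefore
\[
\Delta^b(1)\ge1+\int_{b_0}^b\frac{2(x-b_0)}{\varsigma^2(x)}\,dx\to\infty\qquad\text{as }b\to\infty .
\]
By Lemma \ref{Lred}(ii) and Markov's inequality, $\psi(b)\le e^T/\Delta^b(1)\to0$. \hfill$\Box$

\medskip\noindent
{\bf Proof of Lemma \ref{Lex}.} We first choose $\varsigma$ on $[0,2]$. If $\varsigma=2/d$, then $k_s'(2)=\cosh(d\sqrt{2s})$, so $H_2$ has the law of $d^2S$.

For the exponential law take $2/\varsigma^2=\vartheta\varphi_j+1/j$, where $\varphi_j$ is a Lipschitz probability density supported in $[1-1/j,1+1/j]$. Fix $s>0$. By Gronwall's inequality, $k_s$ and $k_s'$ are bounded on $[0,2]$ uniformly in $j$. Also $k_s(x)=x+O(1/j)$ on $[0,1-1/j]$. So $k_s=1+O(1/j)$ on the support of $\varphi_j$, and
\[
k_s'(2)=1+s\int_0^2(\vartheta\varphi_j+1/j)\,k_s\,dx\to1+s\vartheta .
\]
Thus $H_2$ converges in law to $\vartheta e_1$.

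It remains to add the constant $t$. Fix $\varsigma$ on $[0,2]$. For large $n$ put $x_n=2+1/n$ and $\varsigma(x)=nx$ for $x\ge x_n$, and interpolate linearly on $[2,x_n]$. This extension preserves monotonicity. For $s>0$ and $x\ge x_n$,
\[
k_s(x)=B_1(x/x_n)^{1+p}+B_2(x/x_n)^{-p},\qquad p>0,\quad p(1+p)=2s/n^2 .
\]
As $n\to\infty$ we have $k_s(x_n)\to k_s(2)$ and $k_s'(x_n)\to k_s'(2)$. So $B_1\to2k_s'(2)$ and $B_2$ stays bounded. At $b=x_ne^{n^2t/2}$ we get
\[
k_s'(b)=\frac{(1+p)B_1e^{pn^2t/2}-pB_2e^{-(1+p)n^2t/2}}{x_n}\to e^{st}k_s'(2).
\]
By Lemma \ref{Lred}(i), $H_b$ converges in law to $t+H_2$. This proves the first assertion, and a diagonal choice of $j$ and $n$ proves the second. \hfill$\Box$

\end{document}
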